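# A Sharp Flatness–Overfitting Relation for Regular Global Minimizers of Non-Convex Square Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In solvable teacher–student models, the correlation between Hessian flatness and test error changes sign from one phase to another. We prove a relation whose sign does not change: the damped inverse Hessian bounds overfitting from below. The relation concerns the regularized square loss and holds for most sample sizes. On a single dataset, it applies to all global and near-global minimizers that satisfy a local regularity condition. It requires neither convexity nor replica symmetry, and allows as many parameters as examples. For smooth two-layer networks with Gaussian inputs and fixed readout, including fully connected networks of extensive width, regularity reduces to tail bounds on the residuals. When all low-lying minimizers are regular, we identify the slack in the inequality: it is the loss saved by jumping to another valley when one example is added or removed. For wide tree committee machines with smooth, bounded, odd activations we prove regularity, and the relation becomes $\epsilon_g\ge(1+\chi)^2\epsilon_t$. Here $\epsilon_g,\epsilon_t$ are the test and training losses and $\chi$ is a weighted trace of the inverse Hessian. Equality holds for erf regression at strong weight decay. It fails by an arbitrarily large factor for underparametrized sine classification at weak weight decay.

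## I. Introduction

What does the curvature of a trained network say about its test error? The traditional answer is that flatter minima generalize better [1, 2]. Reparametrization arguments show that this cannot hold for every measure of flatness [3], although positive results exist for the flattest interpolators of some models [4]. Annesi, Straziota and Malatesta [5] examined the question in the teacher–student tree committee machine, using the replica method. As the sample size varies, they found that the mean and the edges of the Hessian spectrum can correlate with the test error or anticorrelate with it. In the phase with replica symmetry breaking (RSB) the correlation is essentially lost. They left open what can be said about the minimizers of one fixed landscape.

A second tradition connects the generalization gap to the *inverse* Hessian, through information criteria and cross-validation formulas [6, 7, 8]. In high dimension such formulas have been justified for convex problems [9, 10]. For non-convex single-index models, sharp asymptotics are known under stability conditions [11, 12], and recent work addresses free energies and algorithms beyond those conditions [13, 14]. These analyses concern Gaussian-type data and a fixed number of projections. Stability arguments give upper bounds for nonlinear least squares [15].

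Two earlier results are closest to ours. Hansen and Sokol [16] showed that the divergence of a nonlinear least-squares fit underestimates its degrees of freedom, with a bias given by a singular measure. Their theorem concerns in-sample error under Gaussian label noise. Singh et al. [17] bounded the test loss from below by an inverse-Hessian expression, using first-order influence functions. That expansion treats the effect of an example as infinitesimal. In the proportional regime, one example changes its own prediction by an amount of order one, and it may move the minimizer to a different valley.

**Contributions.** We prove a flatness–generalization relation that allows for both effects. Theorem 1 is a dimension-free inequality, valid for most sample sizes and simultaneously for all regular near-minimizers of one dataset. Proposition 1 gives sufficient conditions for regularity at a wide layer. When all low-lying minimizers are regular, Theorem 2 identifies the slack. Theorem 3 shows that the slack vanishes if there is one valley, and is positive if valleys with different predictions compete. Theorems 4 and 5 treat the architecture of [5] at widths $(\log N)^5\le K=o(\sqrt N)$, with no regularity assumption, and show that both equality and strict inequality occur.

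Adding or removing an example is the idea behind the cavity method [18]. We use the cavity displacement only as a trial point, so we never have to locate the perturbed minimizer. A further ingredient is that global minimality itself suppresses the cubic term of the loss. This is what lets the argument reach extensive width.

## II. The Model

Let $z_\mu=(x^\mu,y^\mu)$ be i.i.d. examples from an arbitrary distribution. Let $f(w,x)$ be four times continuously differentiable in $w\in\mathbb R^N$, and write $u(w,z)=f(w,x)-y$. For $\lambda>0$, set

$$
\mathcal L_P(w)=\frac12\sum_{\mu=1}^P u(w,z_\mu)^2+\frac\lambda2|w|^2,\qquad \mathcal E_P=\min_w\mathcal L_P(w).
$$

An *$A$-minimizer* is a point with $\mathcal L_P(w)\le \mathcal E_P+A$. We write $\hat w_P$ for an empirical risk minimizer (ERM), chosen measurably and symmetrically in the examples. Averages over the training set and over a fresh example are denoted by $\langle\cdot\rangle_{\rm tr}$ and $\langle\cdot\rangle_{\rm te}$. The training and test losses are $\epsilon_t=\frac12\langle u^2\rangle_{\rm tr}$ and $\epsilon_g=\frac12\langle u^2\rangle_{\rm te}$, in classification as well as regression.

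Throughout, **$P$ is uniform on $\{n+1,\dots,2n\}$** and independent of the data. This is the meaning of "most sample sizes".

Fix a damping $\varepsilon\in(0,1)$. At a point $w$, define

$$
H=\nabla^2\mathcal L_P,\qquad G=(H+\varepsilon)^{-1},\qquad g(x)=\nabla f(w,x),\qquad h(x)=g(x)^{T}G\,g(x).
$$

The leverage $h(x)$ measures the flatness of the landscape in the directions that affect the prediction at $x$. It increases when $H$ decreases. We compare the two quantities

$$
T(w)=\langle\psi^+_w\rangle_{\rm te},\quad \psi_w^+=\frac{u^2}{2(1+h)},\qquad\quad
S(w)=\langle\psi_w^-\rangle_{\rm tr},\quad \psi^-_w=\frac{u^2}{2\max(1-h,\varepsilon^2)}.
$$

Thus $T$ is the test loss deflated by flatness, and $S$ is the training loss inflated by flatness.

**Definition.** Let $0<\kappa\le1\le B$. A point $w$ is *$(\kappa,B)$-regular* if the following conditions hold, the last two under both averages.

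- **(R1)** For $|d|^2\le1/\kappa$, $\mathcal L_P(w+d)$ is within $\kappa|d|^4$ of its third-order Taylor polynomial at $w$.
- **(R2)** $\langle u^4\rangle\le B$, and $\langle(g\cdot v)^2\rangle\le\kappa|v|^2$ for every $v$.
- **(R3)** All but a fraction $\kappa$ of the examples are *good*. This means that $|g|\le B$, and that $|f(w+d,x)-f(w,x)-g\cdot d|\le\kappa|d|^2$ whenever $|d|^2\le1/\kappa$.

These conditions are local. They allow marginal Hessians, many valleys and feature learning.

## III. The ERM Estimator

### A. Flatness forces overfitting

**Theorem 1.** *For all $\delta,\varepsilon\in(0,1)$ and $B\ge1$ there is $\kappa_0=\kappa_0(\delta,\varepsilon,B)>0$ with the following property. Suppose that $\mathbb E\,u(0,z)^2\le B$ and $(1+A)(\kappa+1/n)\le\kappa_0$. Then, with probability at least $1-\delta$, all $(\kappa,B)$-regular $A$-minimizers $w,w'$ of $\mathcal L_P$ satisfy $H\succeq-\varepsilon/2$ and*

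$$
T(w)\ \ge\ S(w')-\delta. \tag{1}
$$

*The same holds if, in all definitions, derivatives and displacements are restricted to a fixed block of coordinates.*

The constant $\kappa_0$ does not depend on the dimension, the architecture, the data law or $\lambda$. For $w=w'$, inequality (1) says that a flat minimizer must have a test loss well above its training loss.

The proof, in Appendices A and B, compares both sides with the cost of one example. A new example can be accommodated by a local move at mean cost $T$. Deleting a training example and moving locally saves $S$ on average. The global minimum does at least as well as either move, so its increment per example lies between $S$ and $T$.

### B. Regularity of wide layers

Take as the block of coordinates the incoming weights of one layer of any network, and write

$$
f=F(w_1\cdot\xi_1,\dots,w_K\cdot\xi_K).
$$

The features $\xi_l$ and the function $F$ may depend on $x$ and on the other parameters.

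**Proposition 1.** *Let $B_0,U,\Lambda\ge1$, $\gamma\le1$, and*

$$
C(B_0)\big[(U\gamma\Lambda)^{2/3}+(\Lambda/P)^{1/2}\big]\le\kappa\le1 .
$$

*A point $w$ is $(\kappa,B_0^2)$-regular if the following hold.*

1. *Within distance $B_0/\sqrt\kappa$ of the preactivations of any example, $|\nabla F|\le B_0$ and $\|\nabla^jF\|_{\rm op}\le\gamma$ for $j=2,3,4$.*
2. *Under both averages, $\langle u^4\rangle\le B_0$ and $\langle(e\cdot\xi_l)^4\rangle\le\Lambda/P$ for all $l$ and all unit vectors $e$.*
3. *Training examples satisfy $|u|\le U$ and $\max_l|\xi_l|\le B_0$. The last bound fails with test probability at most $\kappa$.*

Consider in particular the two-layer network

$$
f(w,x)=\frac1{\sqrt K}\sum_{l=1}^K c_l\,\varphi(w_l\cdot\xi_l),\qquad \xi_l=\frac{x_l}{\sqrt D},\qquad c_l=\pm1. \tag{2}
$$

Here $\varphi$ has four bounded derivatives, and $x_l$ consists of any $D$ coordinates of a standard Gaussian input. Receptive fields may overlap or coincide, and the labels are arbitrary. Let $P\asymp N=KD$ and $1\ll K\ll D^2$.

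Appendix D shows that one can take $\gamma=O(K^{-1/2})$ and, with high probability, $\Lambda=O(1+K/D)$. Theorem 1 therefore applies to every $A$-minimizer, for fixed $A$, whose residuals have bounded fourth moments and whose training residuals are at most $U=o(\min(\sqrt K,D/\sqrt K))$. This range includes fully connected networks with $K\asymp D$ and $P\asymp D^2$.

### C. The slack is the gain from jumps

From now on derivatives are taken in all coordinates, and we consider a sequence of problems with $n\to\infty$.

**Assumption U.** The following hold uniformly over deterministic sample sizes $P\in[n/2,3n]$. The moments $\mathbb E\,u(0,z)^2$ and $\mathbb E\,u(\hat w_P,z_{P+1})^4$ are bounded. For each fixed $A$ there are $B$ and $\kappa_n\to0$ such that, with probability tending to one, all $A$-minimizers are $(\kappa_n,B)$-regular.

On the exceptional event in Assumption U, we set all quantities involving $G$ to zero. Define

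$$
\begin{aligned}
J^+&=\min_v\Big[\mathcal L_{P+1}(v)+\tfrac\varepsilon2|v-\hat w_P|^2\Big]-\mathcal E_{P+1},\\
J^-&=\min_v\Big[\mathcal L_{P}(v)+\tfrac\varepsilon2|v-\hat w_{P+1}|^2\Big]-\mathcal E_{P}.
\end{aligned}
$$

These nonnegative quantities are the price of staying near the old minimizer after one example is added or removed. As $\varepsilon\to0$ after $n\to\infty$, only jumps of unbounded length contribute to them. The construction follows the weak coupling of replicas in spin glasses [19]. Related warm-start gaps were measured empirically in [20].

**Theorem 2.** *Under Assumption U, for every sufficiently small fixed $\varepsilon$,*

$$
\mathbb E\,\big|T(\hat w_P)-S(\hat w_P)\big|=\mathbb E\,[J^++J^-]+o(1). \tag{3}
$$

The Hessian therefore accounts for all of the overfitting if and only if jumps save nothing.

**Theorem 3.** *Suppose Assumption U holds.*

**(a) One valley.** *Suppose that, for every $A$, the diameter of the set of $A$-minimizers is bounded in probability, modulo orthogonal symmetries of $f$. Then*

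$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E\,|T(\hat w_P)-S(\hat w_P)|=0 .
$$

**(b) Competing valleys.** *Fix $A\ge0$ and $\sigma>0$. If $w,w'$ are measurably chosen $A$-minimizers with $\mathbb E\langle|\psi_w^+-\psi^+_{w'}|\rangle_{\rm te}\ge\sigma$, then*

$$
\tfrac12\,\mathbb E\big[(T-S)(w)+(T-S)(w')\big]\ \ge\ \frac{\sigma^2}{16(\sigma+16A)}-o(1).
$$

These hypotheses are geometric versions of a stable replica symmetric phase and of zero-temperature RSB. Both theorems are proved in Appendix C.

## IV. Hessian Spectrum in the Tree Committee Machine

We now take (2) with disjoint receptive fields, so that $x\sim\mathcal N(0,I_N)$. The activation is nonzero, odd and bounded, with four bounded derivatives. The labels are $f(w^\star,x)$ in regression and $\operatorname{sign}f(w^\star,x)$ in classification, for a fixed teacher with $|w_l^\star|^2/D\in[\frac12,2]$. We fix $\lambda,\alpha_0>0$, write $\alpha=P/N$, and let

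$$
N\to\infty,\qquad n=\lceil\alpha_0N\rceil,\qquad(\log N)^5\le K=o(\sqrt N).
$$

The Hessian $\mathcal H$ of [5] is related to ours by $H=\alpha\mathcal H+\lambda$, and their weight decay is our $\lambda/\alpha$. Define

$$
\Delta_l=\langle\varphi'(w_l\cdot\xi_l)^2\rangle_{\rm te},\qquad\Gamma=\bigoplus_l\Delta_lI_D,\qquad\chi=\frac1N\operatorname{Tr}\,\Gamma(H+\varepsilon)^{-1}.
$$

The number $\Delta_l$ depends only on $|w_l|$. When the units have equal norms, $\chi$ is a multiple of the Stieltjes transform of the Hessian spectrum.

**Theorem 4.** *In this setting Assumption U holds. Fix $A$ and a sufficiently small $\varepsilon$. With probability tending to one, all $A$-minimizers satisfy*

$$
T=\frac{\epsilon_g}{1+\chi}+o(1),\qquad S=(1+\chi)\,\epsilon_t+o(1), \tag{4}
$$

*and consequently*

$$
\boxed{\ \epsilon_g\ \ge\ (1+\chi)^2\,\epsilon_t-o(1).\ } \tag{5}
$$

*If $\alpha_0>1$, they also satisfy $\chi\le(\sqrt\alpha-1)^{-1}+o(1)$.*

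The proof is in Appendix E. Inequality (5) holds for both tasks and in every phase. By Cauchy–Schwarz, the spectral mean $\bar z=\operatorname{Tr}\mathcal H/N$ satisfies

$$
\chi\ \ge\ \frac{\big(K^{-1}\sum_l\sqrt{\Delta_l}\big)^2}{\alpha\bar z+\lambda+\varepsilon}.
$$

At given weight norms, a smaller mean or right edge of the spectrum thus raises the lower bound on $\epsilon_g/\epsilon_t$. Curvature constrains this ratio, while the training loss itself varies with $\alpha$. Hence (5) is compatible with the changes of sign seen in [5].

## V. Equality is phase-dependent

**Theorem 5.** *In the setting of Section IV:*

**(a) Regression.** *Let $\varphi''$ have bounded variation, as it does for erf and tanh, and let $\lambda\ge\lambda_0(\alpha_0,\varphi)$. With probability tending to one, the ERM is unique and $H\succeq\lambda/2$. With $\chi$ evaluated at $\varepsilon=0$, the ERM satisfies $\epsilon_g-(1+\chi)^2\epsilon_t\to0$ in probability.*

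**(b) Classification with competing valleys.** *Let $\alpha_0>1$, fix $A$, and let $w,w'$ be $A$-minimizers with $\mathbb E\langle(f(w,x)-f(w',x))^2\rangle_{\rm te}\ge c>0$. Then the expectations of $\epsilon_g-(1+\chi)^2\epsilon_t$ at $w$ and $w'$ sum to at least $c'-o(1)$, where $c'>0$ does not depend on $\varepsilon$.*

**(c) Classification with sine activation.** *Let $\varphi=\sin$ and $\alpha_0>1$. For every $\delta>0$ there is $\lambda_1>0$ such that, for $\lambda\le\lambda_1$ and all small $\varepsilon$, the ERM satisfies with probability tending to one*

$$
(1+\chi)^2\epsilon_t\le\delta,\qquad \epsilon_g\ge\tfrac12\big(1-\tfrac2\pi\big)-o(1).
$$

The proof is in Appendix F. Part (a) shows that (5) is attained by a nonlinear network. Part (c) shows that it cannot be reversed with any universal constant. By Theorem 2, part (c) also gives a network whose ERM makes unbounded jumps, with non-vanishing probability, when one example is added.

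The replica formulas of [5] provide a heuristic check, which the proofs do not use. In their notation they give

$$
2\epsilon_g=\Phi_{Q,q_0}+C,\qquad 2\epsilon_t=\frac{\Phi_{Q,q_0}/B+C/B^2}{(1+\delta\Phi)^2},
$$

where $\delta\Phi$ plays the role of $\chi$. Their parameter $B$ equals one under replica symmetry and exceeds one under 1RSB, in agreement with Theorem 3.

## VI. Discussion and limitations

At regular global minimizers of the square loss, overfitting has two nonnegative sources. One is the flatness of the valley, which the Hessian measures. The other is the freedom to change valley. The second source offers an explanation for why spectral observables lose their predictive value under RSB.

Several limitations remain.

- Inequality (1) is a common floor for the low-lying minimizers of a landscape. It does not rank their test errors, and it does not cover local minima whose excess loss is of order $N$.
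- For fully connected and deep networks, the conditions of Proposition 1 are hypotheses on the minimizer. We have verified them only for the tree.
- Our tree has a width that grows with $N$, whereas [5] sends $K\to\infty$ after $N\to\infty$. We do not prove that the erf classifier has the RSB phase predicted there.
- Theorem 3 does not decide the case of distant valleys with identical predictions, although identity (3) still applies.

## AI Disclosure

This paper, including its proofs, was written by an AI system. No numerical experiments were performed.

---

# Supplemental Information

## Appendix A: Local moves

In this appendix $w$ is a $(\kappa,B)$-regular $A$-minimizer of a fixed training set. Displacements may be restricted to a block of coordinates.

### 1. Minimality suppresses the cubic term

**Lemma 1.** *Let $0<s\le\frac12$ and $|d|^2\le s^2/\kappa$. Put $a=\nabla\mathcal L_P(w)\cdot d$ and $b=\frac12d^THd$. Then*

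$$
|\mathcal L_P(w+d)-\mathcal L_P(w)-a-b|\le2s(A+b_+)+3\kappa|d|^4/s. \tag{6}
$$

*If $\kappa(1+A)$ is small enough in terms of $\varepsilon$, then also $H\succeq-\varepsilon/2$ and $|G\nabla\mathcal L_P(w)|^2\le C_\varepsilon(1+A)$.*

*Proof.* Let $c$ be the cubic Taylor term and $r=\kappa|d|^4$. Apply (R1) at $\pm td$ and use $\mathcal L_P(w\pm td)\ge\mathcal L_P(w)-A$. This gives

$$
|at+ct^3|\le A+bt^2+rt^4,\qquad0\le t\le1/s. \tag{7}
$$

The choices $t=s$ and $t=1/s$ yield

$$
|a+cs^2|\le A/s+b_+s+rs^3,\qquad|as^2+c|\le As^3+b_+s+r/s.
$$

Eliminating $a$, we get $|c|\le2(sA+sb_++r/s)$. Together with (R1), this proves (6).

Now take $s=\frac12$. At $t=1$, (7) gives $b\ge-A-r$. Choosing $|d|^4=(1+A)/\kappa$ shows that $H\succeq-4\sqrt{\kappa(1+A)}\succeq-\varepsilon/2$.

The same inequality and the bound on $c$ give $|a|\le5(A+b_++r)$. Choose $d$ parallel to $G\nabla\mathcal L_P$, with $d^T(H+\varepsilon)d=1+A$. Then $|d|^2\le2(1+A)/\varepsilon$, so $b_+,r\le1+A$. Also $a^2=(1+A)\nabla\mathcal L_P^TG\nabla\mathcal L_P$. Hence $\nabla\mathcal L_P^TG\nabla\mathcal L_P\le C(1+A)$, and $\|G\|\le2/\varepsilon$ finishes the proof. ∎

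### 2. Adding and removing examples

**Lemma 2.** *Let $\delta>0$ and $1\le k\le P/2$, and suppose that $\omega=\kappa(k+A)$ is small enough in terms of $\delta,\varepsilon,B$. Let $\zeta_1,\dots,\zeta_k$ be fresh examples (upper sign), or be drawn without replacement from the training set (lower sign). With probability at least $1-\delta$, there is $d$ such that*

$$
\mathcal L_P(w+d)\pm\frac12\sum_iu(w+d,\zeta_i)^2+\frac\varepsilon2|d|^2\le\mathcal L_P(w)\pm\sum_i\psi_w^\pm(\zeta_i)+\delta(k+A).
$$

*Proof.* Constants depend on $\delta,\varepsilon,B$. Write $u_i,g_i,h_i$ for the values at $(w,\zeta_i)$, and put $m_i=\max(1-h_i,\varepsilon^2)$. For a good example, set $t_i=-u_i/(1+h_i)$ when adding and $t_i=u_i/m_i$ when removing. Otherwise set $t_i=0$. Define

$$
v=\sum_it_ig_i,\qquad d=Gv,\qquad e_i=g_i^TG(v-t_ig_i).
$$

Since $|t_i|\le|u_i|/\varepsilon^2$, conditions (R2) and (R3) give $\mathbb E|t_ig_i|^2\le C$ and $|\mathbb E\,t_ig_i|^2\le C\kappa$. Under either sampling scheme, $\mathbb E[t_ig_i\cdot t_jg_j]\le2|\mathbb E\,t_1g_1|^2$ for $i\ne j$. Therefore $\mathbb E|v|^2\le Ck$, and likewise for $v-t_ig_i$.

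Given the other draws, the law of $\zeta_i$ is at most twice the test or training measure. So (R2) gives $\mathbb Ee_i^2\le C\omega$. By (R2) and Lemma 1, $\mathbb E|\nabla\mathcal L_P\cdot d|\le Ck\sqrt\omega$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ all $k$ examples are good and

$$
|v|^2+|d|^2+\sum_iu_i^2\le Ck,\qquad\sum_ie_i^2\le Ck\omega,\qquad|\nabla\mathcal L_P\cdot d|\le Ck\sqrt\omega.
$$

On this event $0\le h_i\le C$, and $d^T(H+\varepsilon)d=\sum_i(t_i^2h_i+t_ie_i)$. Applying (6) with $s=\omega^{1/4}$ gives

$$
\mathcal L_P(w+d)+\frac\varepsilon2|d|^2=\mathcal L_P(w)+\frac12\sum_it_i^2h_i+O\big((k+A)\omega^{1/4}\big).
$$

By (R3), $u(w+d,\zeta_i)=u_i+t_ih_i+e_i+O(\omega)$. Hence

$$
\sum_iu(w+d,\zeta_i)^2=\sum_i(u_i+t_ih_i)^2+O(k\sqrt\omega).
$$

When adding, $t^2h+(u+th)^2=u^2/(1+h)$. When removing, $1-h\le m$ implies

$$
(u+th)^2-t^2h=u^2+2uth-t^2h(1-h)\ge u^2(1+h/m)\ge u^2/m .
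$$

The claim follows for small $\omega$. ∎

## Appendix B: Proof of Theorem 1

We first find a scale at which the forward and backward increments of $\mathcal E_P$ agree. This is a standard pigeonhole argument from quantitative differentiation.

For $k\le n/2$, put

$$
M_k(P)=\frac{\mathcal E_{P+k}-\mathcal E_P}{k}\ge0,\qquad X=M_k(P-k),\qquad Y=M_k(P),\qquad\Theta_k=\mathbb E\,e^{-M_k(P)}.
$$

Telescoping gives $\mathbb EX,\mathbb EY\le\mathbb E\,\mathcal E_{3n}/n\le2B$. Also $(X+Y)/2=M_{2k}(P-k)$, and shifting $P$ by $k$ changes its law by $k/n$ in total variation. Therefore

$$
\mathbb E\big(e^{-X/2}-e^{-Y/2}\big)^2\le2(\Theta_k-\Theta_{2k})+3k/n.
$$

Let $k_0=\lceil C_0(1+A)\rceil$, with $C_0=C_0(\delta,\varepsilon,B)$ large, and sum over $k=k_0,2k_0,\dots,2^{m-1}k_0$. For one of these values, the left side is at most $2/m+3\cdot2^mk_0/n$. Since $X$ and $Y$ have bounded means, we can choose $m$ large and then $\kappa_0$ small so that, for this $k$,

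$$
\Pr(X-Y>\delta/2)\le\delta/2. \tag{8}
$$

Decreasing $\kappa_0$ further, Lemmas 1 and 2 apply with this $k$.

Condition on $P$ and on the unordered training set. Suppose this set has regular $A$-minimizers with $S(w')>T(w)+\delta$. Its last $k$ examples form a uniform sample without replacement, and the next $k$ examples are fresh. The variances of $\psi^\pm$ are at most $B/\varepsilon^4$.

Apply Lemma 2 with $\delta/32$, together with Chebyshev's inequality. For $C_0$ large, with conditional probability at least $1/2$,

$$
Y\le T(w)+\delta/4,\qquad X\ge S(w')-\delta/4.
$$

Then $X-Y>\delta/2$. By (8), such training sets have probability at most $\delta$. The bound on $H$ is part of Lemma 1. ∎

## Appendix C: Jumps between valleys

We write $o_p(1)$ for a quantity tending to zero in probability.

### 1. Proof of Theorem 2

Take $B$ from Assumption U with $A=0$, and let $\varepsilon\le1/(4B^2)$. Put

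$$
\Delta\mathcal E=\mathcal E_{P+1}-\mathcal E_P,\qquad \ell=\tfrac12u(\hat w_P,z_{P+1})^2 .
$$

Then $\ell$ is bounded in $L^2$. Comparing the two minimizers gives

$$
\tfrac12u(\hat w_{P+1},z_{P+1})^2\le\Delta\mathcal E\le\ell,\qquad0\le J^\pm\le\ell. \tag{9}
$$

Let $\psi^+$ be evaluated at $(\hat w_P,z_{P+1})$. Let $\psi^-$ be evaluated at $(\hat w_{P+1},z_{P+1})$, with the Hessian of $\mathcal L_{P+1}$. We claim that

$$
\Delta\mathcal E+J^+=\psi^++o_p(1),\qquad J^--\Delta\mathcal E=-\psi^-+o_p(1). \tag{10}
$$

Lemma 2 with $k=1$ and $A=0$ gives "$\le$" in both relations.

For the converse, use (6) with $s=\kappa^{1/4}$ at an exact minimizer. It shows that the loss increment equals $\frac12d^THd+o_p(1)$, provided $d$ and one of these two quantities are bounded in probability. The optimal displacements in $J^\pm$ satisfy $\frac\varepsilon2|d|^2\le\ell$. Their loss increments are bounded in probability by (9) and (R3). Hence

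$$
\begin{aligned}
\Delta\mathcal E+J^+&=\tfrac12d^T(H+\varepsilon)d+\tfrac12(u+g\cdot d)^2+o_p(1),\\
J^--\Delta\mathcal E&=\tfrac12d^T(H+\varepsilon)d-\tfrac12(u+g\cdot d)^2+o_p(1),
\end{aligned}
$$

where each line is evaluated at its own minimizer. The first quadratic is at least $\psi^+$. The second is at least $-\psi^-$ if $1-h\ge\varepsilon^2$.

To check this last condition, fix $r>0$ and take $d=tGg$ at $\hat w_{P+1}$, with $|t|=r$ and $tu\ge0$. Since $|Gg|\ge h/B$,

$$
-\Delta\mathcal E\le\mathcal L_P(\hat w_{P+1}+d)-\mathcal E_{P+1}\le\frac{r^2}2\,h\Big(1-h-\frac{\varepsilon h}{B^2}\Big)+o_p(1).
$$

If $1-h<\varepsilon^2$, then $h>\frac12$, and this forces $\Delta\mathcal E\ge r^2\varepsilon/(16B^2)-o_p(1)$. As $r$ is arbitrary, that event has vanishing probability. This proves (10).

By (9), all variables in (10) are uniformly integrable. Adding the two relations and using exchangeability gives

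$$
\mathbb E[J^++J^-]=\mathbb E\,T(\hat w_P)-\mathbb E\,S(\hat w_{P+1})+o(1).
$$

By (R2), $S$ and $T$ are bounded, so replacing $P+1$ by $P$ costs $o(1)$. Theorem 1 gives $\mathbb E(T-S)_-\to0$, and (3) follows. ∎

### 2. Proof of Theorem 3

(a) The point $\hat w_{P+1}$ is an $\ell$-minimizer of $\mathcal L_P$. Its distance $\varrho$ from $\hat w_P$, modulo symmetries, is therefore bounded in probability. Now use $J^\pm\le\min(\varepsilon\varrho^2/2,\ell)$ in (3).

(b) Let $\bar\mu=\mathbb E\,\Delta\mathcal E$. The expected increments are uniformly bounded. So, for fixed $k$, both $\mathbb E[\mathcal E_{P+k}-\mathcal E_P]$ and $\mathbb E[\mathcal E_P-\mathcal E_{P-k}]$ equal $k\bar\mu+o(1)$. These increments and the variables $\psi^\pm$ are bounded in $L^2$, so we may take expectations in Lemma 2.

Removal gives $k\bar\mu\ge k\,\mathbb ES(w)-A-o(1)$ for every fixed $k$. Thus $\mathbb ES(w)\le\bar\mu+o(1)$, and likewise for $w'$.

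For addition we use the better of the two valleys. With $X_i=(\psi_w^+-\psi_{w'}^+)(z_{P+i})$, this gives

$$
k\bar\mu\le A+\frac k2\,\mathbb E[T(w)+T(w')]-\frac12\,\mathbb E\Big|\sum_{i\le k}X_i\Big|+o(1).
$$

Given the training set, the $X_i$ are i.i.d. For i.i.d. variables, symmetrization and Khintchine's inequality give

$$
2\,\mathbb E\Big|\sum X_i\Big|\ge\sqrt{k/2}\;\mathbb E|X_1-\mathbb EX_1|,
$$

while Jensen's inequality gives $\mathbb E|\sum X_i|\ge k|\mathbb EX_1|$. Together these imply $\mathbb E|\sum X_i|\ge\frac14\sqrt k\,\mathbb E|X_1|$.

The left side in (b) is therefore at least $\sigma/(8\sqrt k)-A/k-o(1)$. Take the least positive integer $k$ with $\sqrt k\ge16A/\sigma$. ∎

## Appendix D: Wide layers

*Proof of Proposition 1.* For an example and a displacement $d$, put $\rho^2=\sum_l(d_l\cdot\xi_l)^2$. By Minkowski's inequality, $\langle\rho^4\rangle\le\Lambda|d|^4/P$ under both averages.

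Let $|d|^2\le1/\kappa$. Along $w+td$, $0\le t\le1$, a training residual satisfies

$$
|u|\le U+B_0^2\kappa^{-1/2},\qquad|u'|\le B_0\rho,\qquad|u^{(j)}|\le\gamma\rho^j\quad(j=2,3,4).
$$

Since $(u^2/2)''''=uu''''+4u'u'''+3u''^2$, the fourth derivative of the loss is at most $C\gamma\Lambda(U+\kappa^{-1/2})|d|^4\le\kappa|d|^4$ in absolute value. This gives (R1).

Next, $\langle(g\cdot d)^2\rangle\le B_0^2\langle\rho^2\rangle\le B_0^2\sqrt{\Lambda/P}\,|d|^2$, which gives (R2). Finally, if $\max_l|\xi_l|\le B_0$, then $|g|\le B_0^2$ and the linearization error is at most $\gamma B_0^2|d|^2/2$. This gives (R3). ∎

For the network (2), $|\nabla F|\le C$ and $\|\nabla^jF\|_{\rm op}\le C/\sqrt K$ everywhere. Each example has $\max_l|\xi_l|\le2$ except with probability $Ke^{-cD}$.

For a fixed unit vector $e$, the quantity $(\sum_\mu(e\cdot x_l^\mu)^4)^{1/4}$ is a 1-Lipschitz function of Gaussian variables, with mean at most $(3P)^{1/4}$. Gaussian concentration and a $\frac12$-net bound its supremum over $e$ and $l$ by $C(P^{1/4}+\sqrt D)$, except with probability $Ke^{-D}$. Hence $\Lambda=C(1+P/D^2)$ is admissible.

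## Appendix E: Proof of Theorem 4

### 1. Regularity

For fixed $w$, the output is a normalized sum of independent, bounded, centered terms. So $u(w,z)$ is sub-Gaussian, uniformly in $w$. This gives all the required test moments.

For a set $I$ of $j$ training examples, let $\hat w^{\setminus I}$ be the ERM without them. Every $A$-minimizer $w$ has $\mathcal L_P(w)\le\mathcal L_P(\hat w^{\setminus I})+A$, and hence

$$
\sum_{\mu\in I}u(w,z_\mu)^2\le2A+\sum_{\mu\in I}u(\hat w^{\setminus I},z_\mu)^2. \tag{11}
$$

The residuals on the right are conditionally independent and sub-Gaussian. With $j=1$, a union bound gives $U\le C\sqrt{\log N}$ with high probability.

For general $j$, the right side of (11) has $L^{2j}$ norm at most $Cj$. The arithmetic–geometric mean inequality then gives $\mathbb E\sup_w\prod_{\mu\in I}u(w,z_\mu)^4\le C^j$, with $C$ independent of $j$ and the supremum taken over $A$-minimizers. Expanding the $j$-th power, we get

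$$
\mathbb E\sup_w\langle u^4\rangle_{\rm tr}^{\,j}\le C^j+O_j(1/P).
$$

As $j$ is arbitrary, $\sup_w\langle u^4\rangle_{\rm tr}\le2C$ with probability tending to one.

Proposition 1 now gives Assumption U. Also $|w|^2\le CN$ with high probability, because $\mathcal L_P(w)\le\mathcal L_P(0)+A$.

### 2. A uniform resolvent estimate

Let $\Xi$ be the $P\times N$ matrix with rows $g_\mu=g(x^\mu)$. Then $H+\varepsilon=\Xi^T\Xi+R$, where $R$ is block diagonal with $K$ blocks of size $D$. For fixed $\eta>0$, put

$$
G_\eta=(\Xi^T\Xi+R-i\eta)^{-1},\qquad\chi_\eta=N^{-1}\operatorname{Tr}\Gamma G_\eta.
$$

The next lemma makes the classical rank-one argument of [21] uniform, so that it applies at data-dependent points.

**Lemma 3.** *The following holds in probability, uniformly over $|w|^2\le CN$, real symmetric block-diagonal $R$ with $\|R\|\le N^2$, and complex block-diagonal $Y$ with $\|Y\|\le1$:*

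$$
\frac1P\sum_\mu\Big|(1+\chi_\eta)\,g_\mu^TG_\eta Yg_\mu-\frac1N\operatorname{Tr}\Gamma G_\eta Y\Big|\to0.
$$

*Proof.* All nets below have mesh $N^{-10}$. On the event $\max_\mu|x^\mu|^2\le2N$, rounding to these nets has a negligible effect.

*Step 1: two preliminary bounds.* Put $\theta_{\mu l}=c_l\varphi'(w_l\cdot\xi_l^\mu)$, so that $g_\mu=(\theta_{\mu l}x_l^\mu/\sqrt N)_l$. Fix $w$, a unit vector $v$ and $s\in[-1,1]^K$. The variables

$$
\sqrt N\,g_\mu\cdot v\qquad\text{and}\qquad K^{-1/2}\sum_ls_l(\theta_{\mu l}^2-\Delta_l)
$$

are sub-Gaussian and independent over $\mu$. For the first, the block contributions are independent and symmetric because $\varphi'$ is even. The nets for $(w,v,s)$ have log-cardinality $O(N\log N)$. A union bound therefore gives, uniformly and with $M=C\sqrt{\log N}$,

$$
\|\Xi\|\le M/2,\qquad\frac1P\sum_\mu\Big(\frac1K\sum_ls_l(\theta_{\mu l}^2-\Delta_l)\Big)^2\le\frac{C\log N}K. \tag{12}
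$$

*Step 2: deterministic coefficients.* Now regard $\theta$ as a fixed bounded array, and fix $R$ and $Y$. Put $\Sigma_\mu=\mathbb E\,g_\mu g_\mu^T$ and

$$
\tau_\mu(Y)=\operatorname{Tr}\Sigma_\mu G_\eta Y,\qquad F_\mu=(1+\tau_\mu(I))\,g_\mu^TG_\eta Yg_\mu-\tau_\mu(Y).
$$

Let $G^{(\mu)}$ be the resolvent without row $\mu$, and put $q_\mu(Y)=g_\mu^TG^{(\mu)}Yg_\mu$. The Sherman–Morrison formula gives

$$
F_\mu=(\tau_\mu(I)-q_\mu(I))\,g_\mu^TG_\eta Yg_\mu+q_\mu(Y)-\tau_\mu(Y).
$$

We have $\|\Sigma_\mu\|\le C/N$, and $G_\eta-G^{(\mu)}$ has rank one. The variance formula for Gaussian quadratic forms then gives $\mathbb E|q_\mu(Y)-\tau_\mu(Y)|^2\le C/N$. The event $\mathcal C=\{\|\Xi\|\le M\}$ has probability tending to one. So the event $\mathcal C\cap\{|F|\le CM^2\}$ has probability at least $\frac12$, where $|F|$ is the Euclidean norm.

Between any two input arrays in $\mathcal C$, the resolvent identity gives

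$$
\|\delta(\Xi G_\eta Y\Xi^T)\|_F\le CM^3\|\delta\Xi\|_F,\qquad|\delta\tau_\mu|\le CMN^{-1/2}\|\delta\Xi\|_F.
$$

Thus $F$ is $CM^3/\sqrt N$-Lipschitz in the Gaussian inputs on $\mathcal C$. For fixed $\delta>0$, Gaussian isoperimetry yields

$$
\Pr\big(\mathcal C\cap\{|F|>\delta\sqrt P\}\big)\le\exp(-c\delta^2N^2/\log^3N).
$$

*Step 3: union bound.* A net for $(\theta,R,Y)$ has log-cardinality

$$
O\big((PK+N^2/K)\log N\big)=O(N^2/\log^4N).
$$

Hence $|F|=o(\sqrt P)$ simultaneously for all arrays with $\|\Xi\|\le M/2$. By (12), these include the arrays that arise from weights $w$.

Finally, apply (12) to the real and imaginary parts of $s_l=\eta D^{-1}\operatorname{Tr}(G_\eta Y)_{ll}$. This replaces $\tau_\mu(Y)$ by $N^{-1}\operatorname{Tr}\Gamma G_\eta Y$, and likewise $\tau_\mu(I)$ by $\chi_\eta$. ∎

### 3. Training and test leverages

At an $A$-minimizer, $\|R\|\le N^2$ and $\|G_\eta-G\|\le4\eta/\varepsilon^2$. Taking $Y=I$ in Lemma 3, and then $\eta\to0$, gives

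$$
\Big\langle\Big|h-\frac\chi{1+\chi}\Big|\Big\rangle_{\rm tr}\to0 .
$$

Since $\chi\le C/\varepsilon$, we have $1/(1+\chi)\ge\varepsilon^2$ for small $\varepsilon$. The fourth-moment bound now gives the formula for $S$ in (4).

For a fresh input, the blocks $g_l$ are independent and centered, with $\mathbb E|g_l|^4\le C/K^2$. The matrix $N\,\mathbb E\,g_lg_l^T$ equals $\Delta_lI_D$ plus a bounded rank-one term. Therefore

$$
\langle h\rangle_{\rm te}=\chi+O(K/N),\qquad\operatorname{Var}_{\rm te}h\le\frac CK+\frac{C\|G\|_F^2}{N^2}\to0.
$$

This gives the formula for $T$. Theorem 1 then implies (5).

### 4. The upper bound on $\chi$

We have $\operatorname{Re}\chi_\eta\ge0$ and $\operatorname{Im}\chi_\eta\ge0$. So the block-diagonal matrix

$$
\bar G=\Big(R+\frac{\alpha\Gamma}{1+\chi_\eta}-i\eta\Big)^{-1}
$$

has norm at most $1/\eta$. Put $\bar\chi=N^{-1}\operatorname{Tr}\Gamma\bar G$. The resolvent identity and Lemma 3, with $Y$ proportional to $\Gamma\bar G$, give

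$$
\chi_\eta-\bar\chi=\frac1N\operatorname{Tr}\Big[\Big(\frac{\alpha\Gamma}{1+\chi_\eta}-\Xi^T\Xi\Big)G_\eta\Gamma\bar G\Big]=o(1).
$$

Taking the imaginary part of $\bar G$, we find

$$
\operatorname{Im}\bar\chi\ge\frac{\alpha\operatorname{Im}\chi_\eta}{|1+\chi_\eta|^2}\cdot\frac{\|\Gamma^{1/2}\bar G\Gamma^{1/2}\|_F^2}N\ge\frac{\alpha|\bar\chi|^2}{|1+\chi_\eta|^2}\operatorname{Im}\chi_\eta.
$$

By Cauchy–Schwarz, $\operatorname{Im}\chi_\eta\ge c\eta|\chi_\eta|^2$. So we may divide by $\operatorname{Im}\chi_\eta$ unless $\chi_\eta\to0$. In either case $\alpha|\chi_\eta|^2\le|1+\chi_\eta|^2+o(1)$. Letting $\eta\to0$ gives $(\sqrt\alpha-1)\chi\le1+o(1)$. ∎

## Appendix F: Proof of Theorem 5

### 1. Regression

Constants in this subsection depend on $\alpha_0$ and $\varphi$, but not on $\lambda$. For $a\in\mathbb R^P$, define the seminorm

$$
\|a\|_l=\sup_{v,\ |e|=1}\frac1{\sqrt K}\Big|\sum_\mu a_\mu\,\varphi''(v\cdot\xi_l^\mu)\,(e\cdot\xi_l^\mu)^2\Big|.
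$$

We claim that for every $C_1$ there is $C_2$ such that each of the following holds with probability at least $1-e^{-D}$.

- **(i)** For a fixed $a$ with $|a|^2\le C_1P$ and $|a|_\infty\le C_1\sqrt K$, we have $\|a\|_l\le C_2$.
- **(ii)** For all $a$ with $|a|^2\le C_1D$ and $|a|_\infty\le C_1\sqrt K$, we have $\|a\|_l\le C_2$.

At the cost of a factor two, restrict $e$ to a $\frac14$-net of size $9^D$. Fix such an $e$ and put $t_\mu=(e\cdot x_l^\mu)^2$.

For (i), let $Z=\sup_v|\sum_\mu a_\mu\varphi''(v\cdot\xi_l^\mu)t_\mu|$. The summands are centered because $\varphi''$ is odd. Since $\varphi''$ has bounded variation, $\varphi''(v\cdot\xi)$ is a bounded signed mixture of indicators of half-spaces, a class of VC dimension $D+1$. Symmetrization and the entropy bound for VC classes [22, Sections 2.2 and 2.6] give

$$
\mathbb EZ\le C\sqrt D\;\mathbb E\Big(\sum_\mu a_\mu^2t_\mu^2\Big)^{1/2}\le CD\sqrt K.
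$$

The Doob martingale differences of $Z$ are bounded by $C|a_\mu|(1+t_\mu)$. Bernstein's inequality gives $\Pr(Z>\mathbb EZ+sD\sqrt K)\le e^{-csD}$ for $s\ge1$. A union bound over the net proves (i).

For (ii), use

$$
\frac{|a_\mu|t_\mu}{\sqrt K}\le a_\mu^2+C\min\Big(\frac{t_\mu^2}K,t_\mu\Big),\qquad\mathbb E\,e^{\frac14\min(t_\mu^2/K,\,t_\mu)}\le1+\frac CK .
$$

Since $P/K=\alpha D$, Chernoff's bound and a union bound over the net prove (ii).

For $I\subseteq\{1,\dots,K\}$, let $\mathcal L^I$ be the loss in which both student and teacher keep only the units in $I$. Let $\hat w^I$ be a minimizer, chosen as a function of those input blocks, and let $\hat u^I\in\mathbb R^P$ be its residual vector. Then $|\hat u^I|_\infty\le C\sqrt K$. Comparison with $w=0$ gives $|\hat u^I|^2\le CP$, except with probability $e^{-P}$.

The vector $\hat u^{I\setminus l}$ is independent of block $l$, and $K2^Ke^{-D}\to0$. So, with high probability, (i) applies to $\hat u^{I\setminus l}$ for every pair $(I,l)$, and (ii) holds for every $l$.

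On this event, we prove by induction on $|I|$ that, for $\lambda\ge4C_2$ and every $d$,

$$
\mathcal L^I(\hat w^I+d)-\mathcal L^I(\hat w^I)\ge\tfrac12|\delta u|^2+\tfrac\lambda4|d|^2, \tag{13}
$$

where $\delta u$ is the change in the residual vector. The case $I=\emptyset$ is trivial.

Fix $l\in I$, and let $b$ be the contribution of unit $l$ to $\hat u^I$, so that $|b|^2\le CD$. Write $\hat u^I=\hat u^{I\setminus l}+b'+b$. Optimality of the other units of $\hat w^I$, together with (13) for $I\setminus l$, gives $\frac12|b'|^2\le-b\cdot b'$. Thus $|b'|\le2|b|$. By (i) and (ii), $\|\hat u^I\|_l\le2C_2\le\lambda/2$ for every $l\in I$.

By stationarity, the left side of (13) equals

$$
\tfrac12|\delta u|^2+\tfrac\lambda2|d|^2+\hat u^I\cdot(\delta u-\Xi d).
$$

Taylor's formula in each unit bounds the last term in absolute value by $\frac12\sum_l\|\hat u^I\|_l|d_l|^2\le\frac\lambda4|d|^2$. This closes the induction.

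For the full network, (13) gives uniqueness, $H\succeq\lambda/2$, and the hypothesis of Theorem 3(a). Because of this spectral gap, $\chi$ is bounded and changes by $O(\varepsilon)$ as $\varepsilon\to0$. Theorem 3(a) and (4) now give part (a). ∎

### 2. Classification with competing valleys

By Theorem 4, $\chi$ is bounded independently of $\varepsilon$. By Appendix E, $\psi_w^+=u^2/(2(1+\chi))+o(1)$ in test $L^1$.

We claim that a lower bound on the test $L^2$ distance between $f(w,\cdot)$ and $f(w',\cdot)$ implies a lower bound on

$$
\Big\langle\Big|\frac{u(w,z)^2}{1+\chi}-\frac{u(w',z)^2}{1+\chi'}\Big|\Big\rangle_{\rm te},
$$

uniformly for large $N$ and bounded $\chi,\chi'\ge0$.

Suppose not. Pass to a subsequence along which this quantity tends to zero, and along which $\chi,\chi'$ and the output covariances converge. By the central limit theorem, the teacher and student outputs converge, together with their moments, to a centered Gaussian vector $(Z_\star,Z,Z')$ with $Z_\star$ nondegenerate. On $\{Z_\star>0\}$,

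$$
\frac{(1-Z)^2}{1+\chi}=\frac{(1-Z')^2}{1+\chi'}.
$$

This polynomial identity extends to the linear support of the vector. Its constant term gives $\chi=\chi'$, and its linear term then gives $Z=Z'$. This is a contradiction.

The squared distance between the outputs is bounded, so it exceeds $c/2$ with probability bounded below. Theorem 3(b) therefore applies with $\sigma$ independent of $\varepsilon$. Equations (4) and (5) complete part (b). ∎

### 3. Sine activation

The same central limit theorem gives $\langle yf\rangle_{\rm te}\le\sqrt{2/\pi}\,\langle f^2\rangle_{\rm te}^{1/2}+o(1)$, uniformly in $w$. Hence $2\epsilon_g\ge1-2/\pi-o(1)$. By Theorem 4, $\chi$ is bounded independently of $\lambda$ and $\varepsilon$. It remains to show that $\epsilon_t$ is small when $\lambda$ is small.

Fix $\delta,\beta\in(0,1)$ and $a>0$. For large $Q=Q(a,\beta)$, a packing argument gives $\lceil e^{aD}\rceil$ vectors orthogonal to $w_l^\star$, each of squared norm $QD$, such that $e^{-|v\pm v'|^2/2D}\le\beta$ for distinct $v,v'$.

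Form weight vectors by choosing one such vector for each unit. Greedy selection gives a set $\mathcal W$ of at least $2^{-K}e^{a\beta N}$ weight vectors, any two of which agree in fewer than $\beta K$ units. Their outputs are independent of the labels, on which we now condition. We have

$$
\mathbb E\sin(v\cdot\xi)\sin(v'\cdot\xi)=\tfrac12\big(e^{-|v-v'|^2/2D}-e^{-|v+v'|^2/2D}\big).
$$

So these outputs have a common variance in $[\frac14,\frac12]$, and their covariances are at most $\beta$ in absolute value.

Let $p=\Pr(|f(w,x)-y|\le\delta)$. This is the same for all $w\in\mathcal W$ and for both labels. By the central limit theorem, $p\ge p_0(\delta)>0$. For small $\beta$ and large $N$, the probability that two distinct elements both satisfy this condition is at most $e^{\delta^2/100}p^2$.

Choose $a$ so large that $|\mathcal W|p^P\ge1$. By the second moment method, with probability at least $\frac12e^{-\delta^2P/100}$, some $w\in\mathcal W$ fits every label within $\delta$.

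To raise this probability, consider

$$
Z=\min_{w\in\mathcal W}\Big(\delta^2P+\sum_\mu u(w,z_\mu)^2\Big)^{1/2}.
$$

This is a function of the $PK$ independent components of $x_l^\mu$ orthogonal to $w_l^\star$. Changing one of them increases $Z$ by at most $(2|u_\mu|/\sqrt K+2/K)/Z$, where $u$ is the residual of the minimizing element. For $K\ge\delta^{-2}$, the squares of these bounds sum to at most $8$.

When the squared maximal coordinatewise increases of $Z$ sum to at most $v$, we have $\operatorname{Var}Z\le v$ and $\Pr(Z<\mathbb EZ-t)\le e^{-t^2/2v}$ [23, Theorems 3.1 and 6.7, applied to $-Z$]. Comparing with the second moment bound gives

$$
\mathbb EZ\le\delta\sqrt{2P}+4\sqrt{\delta^2P/100+1}.
$$

Thus $Z\le3\delta\sqrt P$ with probability tending to one. On that event the ERM satisfies

$$
\epsilon_t\le\mathcal E_P/P\le\tfrac92\delta^2+\tfrac12\lambda Q .
$$

Choosing $\delta$ small and then $\lambda$ small proves part (c). ∎
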